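# A universal framework for communication-efficient learning: from model compression to gradient compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient compression saves little on worst-case problems, so its benefits must come from structure. We determine what structure in the solution is worth. Suppose that an arbitrary code can describe an $\epsilon$-accurate model in $B$ bits, and that the objective has condition number $\kappa$. We show that nodes with arbitrarily heterogeneous data can find a $2\epsilon$-accurate model with $O(\kappa B)$ bits per link, up to a logarithm in the number of nodes and a small additive term. The dimension does not appear, and the gradients need not be compressible. The protocol uses the same order of rounds as Nesterov's method without compression, and one gradient compressor serves every code. We also prove that every protocol needs $\Omega(\kappa B)$ bits in the worst case, even for least squares with a sparse solution. Thus the worst-case ratio between the cost of training a model and the cost of transmitting it is $\Theta(\kappa)$.

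## 1 Introduction

Distributed training is often limited by the network, and gradient compression is the usual remedy. Worst-case theory explains little of its success. Over all strongly convex problems in $\mathbb R^d$, the number of bits must grow linearly with $d$ [2]. When both directions are counted, current methods use $\tilde O(d\sqrt\kappa)$ communication per link, as acceleration without compression does [3].

Khirirat, Magnússon, Aytekin and Johansson [1] argue that a universally good compressor should not be expected, and that compression works by exploiting structure. Their Communication-aware Adaptive Tuning (CAT) chooses the sparsity of each message to maximize guaranteed descent per unit cost. Their bounds depend on how concentrated the gradients are along the trajectory, which is hard to know in advance. For deterministic sparsification, the bounds cover a single node. This leaves a basic question: *which problems can be solved with little communication, and how little?*

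Answers are known for particular structures. Acharya et al. [4] obtain communication logarithmic in $d$ for statistical learning of $\ell_1$-bounded linear models. Other savings rely on rare features [5] or a small Hessian trace [6]. For a finite hypothesis class, the halving algorithm exchanges logarithmically many examples [7], but each example is a full data point. The closest results in spirit come from compressed sensing, where a source code or a prior bounds the number of linear measurements needed to recover a signal [8, 9]. In training, the solution cannot be measured directly. It is seen only through gradients of an unknown function that is split among the nodes. We know of no earlier result that determines the communication cost in this setting.

**Contributions:** We turn any code for models into a training protocol. For a fixed number of nodes, it uses $O(\sqrt\kappa\,S)$ rounds and $O(\kappa(B+S\log 2S))$ bits per link, where $S$ is the number of times the error must be halved (Theorem 1). We prove a matching $\Omega(\kappa B)$ lower bound on the bits, with no restriction on rounds, memory or computation (Theorem 2). It follows that the covering lower bound of Tsitsiklis and Luo [2] is tight up to essentially a factor $\kappa$ on *every* class of smooth strongly convex problems. The general decoder takes exponential time, so we also give a tractable version for sparse models (Theorem 3).

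**Notation:** The norm $\|\cdot\|$ is Euclidean, $\log$ has base two, and $[k]=\{1,\dots,k\}$. The divergence $\mathrm{KL}$ uses natural logarithms. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. The operator $Q_s$ keeps the $s$ entries of largest magnitude.

## 2 Background

We consider the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\sum_{j=1}^n f_j(x),$$
where node $j$ holds the differentiable function $f_j$. The sum $F$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. Nothing else is assumed about the individual $f_j$.

Let $\mathrm{gap}(x)=F(x)-\min F$, and call $x$ an $\epsilon$-solution if $\mathrm{gap}(x)\le\epsilon$. All parties know $L$, $\mu$ and a bound $\Delta\ge\mathrm{gap}(0)$. For $0<\epsilon<\Delta$, put
$$S=\lceil\log(\Delta/\epsilon)\rceil .$$

### 2.1 Model Compression

A *code* is a finite set $\mathcal C\subset\mathbb R^d$ with a probability distribution $\pi$ of full support, both known to all parties. A codeword $c$ is *described in $B$ bits* if $\pi(c)\ge2^{-B}$. For example, $\pi$ may be uniform on $2^B$ points.

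Pruning, quantization, low-rank factorization and generative models all give codes. We impose no geometry on $\mathcal C$, and the output of training need not belong to it.

### 2.2 Communication Cost: Rounds and Bits

Each node has a link to a master that holds no data. We use the public-coin model of communication complexity: shared randomness and computation are free, and silence carries no information. Bits on a link are counted in both directions. In one round, every node sends a message and the master replies.

Following [1], a message with payload $P$ costs $c_0+c_1P$ in the affine model and $c_0+c_1\lceil P/P_{\max}\rceil$ in the packet model. Doing well for all such costs requires few rounds and few bits at once.

### 2.3 Key Idea: Descent or Information

CAT values a message by the descent it produces. A message can also reveal which codeword is the right one. Informally, the gradient has correlation at least $1/\sqrt\kappa$ with the direction from the solution. One random projection of it should therefore carry about $1/\kappa$ bits of evidence, in any dimension.

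Our protocol keeps weights on the codewords and works in phases of $O(\sqrt\kappa)$ rounds and about $\kappa b$ bits, where $b$ is a tuning parameter. With high probability, each phase does one of three things:

- It reduces the gap by a constant factor.
- It moves a trust radius toward the correct scale.
- It multiplies the weight of the good codeword by $e^{2b}$.

The last event can occur only about $B/b$ times over the entire run. This is why $B$ is not multiplied by the number of accuracy levels.

## 3 A Universal Compressor

Suppose that node $j$ holds $g_j\in\mathbb R^d$ and that we want to estimate $g=\sum_jg_j$. The summands may be much larger than their sum. We therefore combine a Gaussian sketch with a linear hash, in the manner of Körner and Marton [10]. The parameters are a size $m\in\mathbb N$ and a scale $G>0$.

**Step 1:** Draw a shared matrix $\Xi\in\mathbb R^{m\times d}$ with independent standard Gaussian entries, and a shared uniform vector $a\in[0,1]^m$. Node $j$ rounds each entry of $(n/G)\Xi g_j$ to an adjacent integer, independently and without bias. Call the result $\nu_j$.

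**Step 2:** Node $j$ sends the first $\ell=\lceil\log(2n(45n)^m)\rceil$ binary digits of the fractional part of $\langle a,\nu_j\rangle$.

**Step 3:** The master adds the received numbers and searches
$$\mathcal Z=\{\nu'\in\mathbb Z^m:\|\nu'\|\le3n\sqrt m\}$$
for a point such that $\langle a,\nu'\rangle$ minus this sum lies in $[0,n2^{-\ell})$ modulo one. If it finds one, it broadcasts it, and everyone uses the estimate $\frac G{nm}\Xi^\top\nu'$. Otherwise it announces *overflow*.

Write $\nu=\sum_j\nu_j$ and $\hat g=\frac G{nm}\Xi^\top\nu$.

**Lemma 1.** *The compressor uses $O(m\log 2n)$ bits per link and has the following properties.*

1. *With probability at least $1-3e^{-m/4}$, both of these hold: if $\|g\|\le G$, there is no overflow; if there is no overflow, then $\|g\|\le8G$ and the estimate equals $\hat g$.*
2. *There is an absolute constant $K\ge1$ such that, whenever $\|g\|\le8G$ and $KG\|v\|\le m$,*
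$$\mathbf E\exp\langle\hat g-g,v\rangle\le\exp(K^2G^2\|v\|^2/m).$$

The compressor does not depend on the code. The code determines only where gradients are evaluated. All parties can compute these points from the broadcasts, so no model is ever transmitted.

## 4 Dynamic Decoding

A phase has a center $y$, a target decrease $\delta>0$, and parameters $b\ge2$ and $\Lambda\ge1$. We use $\Lambda=1$ until Section 6. Set
$$R=\sqrt{\frac{50\delta}\mu},\quad N=\lceil\sqrt{200\kappa}\rceil,\quad G=10\sqrt{L\delta},\quad \eta=\frac{4b}{N\delta},\quad m=\lceil1600K^2\Lambda^2Nb\rceil .$$

The phase also receives finitely many candidate moves $v_c$ with $\|v_c\|\le\Lambda R$. One of them is the *null move* $v_\circ=0$. Their initial distribution $p^0$ has full support and satisfies $p^0(\circ)=1/2$. Write $Vp=\sum_cp(c)v_c$, and let $\mathcal P$ be the set of distributions with $\|Vp\|\le R$.

Put $x^0=z^0=0$ and $A_i=N+i$. For $i=1,\dots,N$, perform the following steps.

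**Step 1:** Set $w^i=(A_{i-1}x^{i-1}+z^{i-1})/A_i$. Use the compressor, with fresh randomness, to obtain an estimate $\hat g^i$ of $g^i=\nabla F(y+w^i)$. End the phase if it overflows.

**Step 2:** Set
$$p^i=\underset{p\in\mathcal P}{\operatorname{argmin}}\ \langle\hat g^i,Vp\rangle+\frac L{2N}\|Vp-z^{i-1}\|^2+\frac1\eta\mathrm{KL}(p\,\|\,p^{i-1}).\tag{1}$$

**Step 3:** Set $z^i=Vp^i$ and $x^i=(A_{i-1}x^{i-1}+z^i)/A_i$.

After $N$ rounds without overflow, node $j$ sends
$$\big\lfloor 2n\big(f_j(y)-f_j(y+x^N)\big)/\delta\big\rfloor\quad\text{modulo }\lceil2500n\kappa\rceil .$$
The master takes the representative of the sum with least absolute value. It announces that the phase *accepts* if this number is at least $n$, and *rejects* otherwise.

The iteration is a form of accelerated mirror descent [11, 12]. The two penalties in (1) have separate roles. The Euclidean term pays for curvature and determines the number of rounds. The entropy term pays for compression noise and determines the message size.

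**Lemma 2.** *Fix $\rho\in\mathcal P$ before the phase. With probability at least $1-3e^{-b}$, all of the following hold.*

1. *If $\mathrm{gap}(y)\le32\delta$, there is no overflow.*
2. *If the phase accepts, then $F(y+x^N)\le F(y)-\delta/2$.*
3. *If the phase rejects and $F(y+V\rho)\le F(y)-4\delta$, then*
$$\mathrm{KL}(\rho\,\|\,p^N)<\mathrm{KL}(\rho\,\|\,p^0)-4b .$$

The full protocol starts from $y=0$, $\delta=\Delta/16$ and the weights $\pi$. In each phase, $v_c$ is the projection of $c-y$ onto the ball of radius $R$ about zero, and $p^0(c)=\pi(c)/2$ for $c\in\mathcal C$. The state is then updated as follows.

- **Overflow:** double $\delta$.
- **Accept:** replace $y$ by $y+x^N$ and double $\delta$.
- **Reject:** replace $\pi$ by the normalization of $\pi+p^N|_{\mathcal C}$ and halve $\delta$.

**Theorem 1.** *Suppose that the code describes some $\epsilon$-solution in $B$ bits. After $H=\lceil200S+2B/b\rceil$ phases, $y$ is a $2\epsilon$-solution with probability at least $1-3He^{-b}$.*

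*In particular, let $0<\beta\le1/2$ and $b=B/S+\ln(606S/\beta)$. Then the protocol succeeds with probability at least $1-\beta$, using*
$$O(\sqrt\kappa\,S)\ \text{ rounds}\qquad\text{and}\qquad O\big(\kappa\,(B+S\log(S/\beta))\log2n\big)\ \text{ bits per link}.$$

### 4.1 Benefits for different costs and structures

Table 1 compares the bounds. The row from [1] involves $\bar\alpha_T$, a lower bound on the fraction of gradient energy retained along the trajectory. Neither that row nor Theorem 1 implies the other.

**Table 1:** Orders of complexity for fixed $n$ and constant success probability. FPP is the number of bits in a floating-point number.

| Method | Rounds | Bits per link |
|---|---|---|
| Accelerated, no compression | $\sqrt\kappa S$ | $d\sqrt\kappa S\cdot\mathrm{FPP}$ |
| Top-$T$, one node [1] | $\kappa S/\bar\alpha_T$ | $T\kappa S(\log d+\mathrm{FPP})/\bar\alpha_T$ |
| Any code (Theorem 1) | $\sqrt\kappa S$ | $\kappa(B+S\log2S)$ |
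| Lower bound (Theorem 2) | unrestricted | $\kappa B$ |

**Cost models.** In the affine model, the cost per link is
$$O\big(c_0\sqrt\kappa\,S+c_1\kappa(B+S\log(S/\beta))\log2n\big),$$
for all $c_0,c_1$ simultaneously. The packet model is covered because its cost is at most $c_0+c_1+c_1P/P_{\max}$.

If $B$ is unknown, one can instead balance payload against overhead by taking $b=c_0/(c_1\sqrt\kappa\log2n)$. The first part of Theorem 1 gives the same bound on the cost of reaching a $2\epsilon$-solution, provided that this $b$ is at least $\ln(3H/\beta)$.

**Structured models.** Smoothness gives
$$\sqrt{\mathrm{gap}(x)}\le\sqrt{\mathrm{gap}(c)}+\sqrt{L/2}\,\|x-c\|.$$
Hence any point within $\sqrt{\epsilon/(2L)}$ of an $\epsilon/4$-solution is an $\epsilon$-solution. Every such solution has norm at most $\sqrt{8\Delta/\mu}$, so nets give the following codes.

- If some $\epsilon/4$-solution is $s$-sparse, then $B=O(s(S+\log(2\kappa d/s)))$.
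- If some $\epsilon/4$-solution is a $d_1\times d_2$ matrix of rank $r$, then $B=O(r(d_1+d_2)(S+\log\kappa))$, by the covering bound in [13].

**Arbitrary problem classes.** Fix any class of instances with common $n,d,L,\mu,\Delta$. Let $B_\epsilon$ be the least integer $B$ for which some random set of at most $2^B$ points contains an $\epsilon$-solution of each instance with probability at least $3/4$. Let $\mathrm{Bits}_\epsilon$ be the least worst-case number of bits per link needed to find an $\epsilon$-solution with that probability.

**Corollary 1.** *For every such class,*
$$\mathrm{Bits}_\epsilon\ge B_\epsilon/n\qquad\text{and}\qquad\mathrm{Bits}_{2\epsilon}=O\big(\kappa(B_\epsilon+S\log2S)\log2n\big).$$

The first inequality is the covering argument of [2]. The second is its converse. Strong convexity can also be removed.

**Corollary 2.** *Let $F$ be convex and $L$-smooth, with a minimizer. Suppose that the code describes in $B$ bits an $\epsilon$-solution of norm at most $D$, where $\epsilon\le LD^2$. Then a $4\epsilon$-solution can be found within the bounds of Theorem 1, with $\kappa=1+3LD^2/(2\epsilon)$ and $S=O(\log\kappa)$.*

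## 5 A Matching Lower Bound

Acceleration reduces the number of rounds from $\kappa$ to $\sqrt\kappa$. One might hope for the same improvement in the bits. The next result rules this out.

**Theorem 2.** *There is an absolute constant $q_0$ with the following property. Let $n\ge2$, $s\ge1$ and $k\ge2$, and let $q\ge q_0$ be a power of two. In dimension $d=skq$, there is a family of instances with $\kappa=4k$ such that:*

- *$f_1$ and $f_2$ are convex quadratics, and all other $f_j$ vanish;*
- *the minimizer is $s$-sparse and belongs to a fixed set of $2^B$ points, where $B=s\log(kq)$.*

*Every protocol that finds a $\Delta/40$-solution of each instance with probability at least $2/3$ must exchange at least $sk\log(q)/200$ bits on the link of node 1 in the worst case. If $q\ge k$, this is at least $\kappa B/1600$.*

Take $q$ to be the least power of two that is at least $\max\{k,q_0\}$, and vary $s$. Up to constant factors, this covers every $B$ above a constant multiple of $\log\kappa$, in dimension $O(\kappa^2B)$. Suppose also that $n\ge2$ is fixed, $\epsilon\le\Delta/80$ and $B\ge S\log2S$. Then Theorems 1 and 2 show that the worst-case complexity over codes and dimensions is
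$$\Theta(\kappa B).$$

The instances encode a search version of lopsided set disjointness. A related geometric use of that problem appears in [14]. Our self-contained proof uses the direct-sum method of [15] and the link between information and discrepancy found in [16].

## 6 Dynamic Decoding for Sparse Models

The protocol of Theorem 1 stores a weight for each codeword. No polynomial-time method can replace it for all efficiently computable codes, unless pseudorandom generators with polynomial stretch fail to exist. To see this, take $F(x)=\|x-c\|^2/2$, where $c\in\{\pm1\}^d$ is generated from a seed of $B\le\sqrt d$ bits. The protocol recovers most signs of $c$ from $o(d)$ bits. This is impossible for uniform $c$, so an efficient protocol would distinguish the two cases.

For sparse models, a short list of moves suffices. Put $\Lambda=4\sqrt s$. Let $\omega$ be the unit vector along $Q_s(y)-y$, or zero if that vector vanishes. Use the moves
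$$0,\qquad\Lambda R\,\omega,\qquad\pm\Lambda R\,e_1,\ \dots,\ \pm\Lambda R\,e_d .$$
At the start of each phase, spread weight $1/2$ uniformly over the moves other than the null move. Update $y$ and $\delta$ as before.

To avoid searching $\mathcal Z$, each node also sends $\nu_j$ modulo $\lceil7n\sqrt m\rceil$. At most one point of $\mathcal Z$ agrees with the summed residues, and the master tests only that point.

**Theorem 3.** *Suppose that $F$ has an $s$-sparse $\epsilon$-solution. With $b=\ln(300dS/\beta)$, this protocol finds a $2\epsilon$-solution with probability at least $1-\beta$. It uses $O(\sqrt\kappa S)$ rounds and $O(\kappa sSb\log(nm))$ bits per link, where $m=O(s\sqrt\kappa\,b)$. Each update (1) is a convex program in $2d+2$ variables.*

Theorem 2 shows that this is optimal up to logarithmic factors when $d$ is at least a large constant times $\kappa s$. Combining random directional measurements with $\ell_1$ geometry is familiar from zeroth-order optimization [17].

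## 7 Conclusions

If an accurate model can be transmitted cheaply, it can be trained with little communication. The loss is a factor of order $\kappa$, and this factor cannot be improved. One gradient compressor achieves it for every code, with an accelerated number of rounds.

The bound improves on uncompressed acceleration when $B\ll dS/\sqrt\kappa$. It relies on shared randomness, and its constants are large. We have not shown that the factor $\log 2n$ or the number of rounds is optimal among unrestricted protocols.

## References

[1] S. Khirirat, S. Magnússon, A. Aytekin, M. Johansson. A flexible framework for communication-efficient machine learning: from HPC to IoT. arXiv:2003.06377, 2020.

[2] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

[3] L. Condat, A. Maranjyan, P. Richtárik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.

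[4] J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. *ICML*, 2019.

[5] P. Richtárik, E. Gasanov, K. Burlachenko. Error feedback shines when features are rare. Preprint, 2023.

[6] P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. Preprint, 2023.

[7] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.

[8] S. Jalali, A. Maleki. From compression to compressed sensing. *Appl. Comput. Harmon. Anal.*, 2016.

[9] A. Jalal, S. Karmalkar, A. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.

[10] J. Körner, K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 1979.

[11] A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.

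[12] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

[13] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

[14] A. Andoni, P. Indyk, M. Pătraşcu. On the optimality of the dimensionality reduction method. *FOCS*, 2006.

[15] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *SIAM J. Comput.*, 2013.

[16] M. Braverman, O. Weinstein. A discrepancy lower bound for information complexity. *Algorithmica*, 2016.

[17] Y. Wang, S. Du, S. Balakrishnan, A. Singh. Stochastic zeroth-order optimization in high dimensions. *AISTATS*, 2018.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] C. Cartis, K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.

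# Appendix

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

The unit cubes centered at the points of $\mathcal Z$ lie in a ball of radius $3.5n\sqrt m$. Comparing volumes gives
$$|\mathcal Z|\le(3.5n\sqrt{2\pi e})^m\le(15n)^m .$$
Hence both the messages and the reply have $O(m\log2n)$ bits.

**Part 1.** The true sum $\nu$ always passes the hash test. Any other integer vector $\nu'$ passes only if $\langle a,\nu-\nu'\rangle$ is within $n2^{-\ell}$ of an integer. Conditionally on $\nu$, this inner product is uniform modulo one. So a false match exists with probability at most $(15n)^m\cdot2n2^{-\ell}\le3^{-m}$. Without a false match, the master recovers $\nu$ if $\nu\in\mathcal Z$ and announces overflow otherwise.

Write $(G/n)\nu=\Xi g+\zeta$. The entries of $\zeta$ are bounded by $G$ and have mean zero given $\Xi$. The Chernoff bound for the chi-squared distribution gives
$$\tfrac12\sqrt m\,\|g\|\le\|\Xi g\|\le2\sqrt m\,\|g\|$$
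with probability at least $1-2e^{-m/4}$. On this event, $\|g\|\le G$ implies $\nu\in\mathcal Z$, and $\nu\in\mathcal Z$ implies $\|g\|\le8G$.

**Part 2.** Let $\xi_r$ be the rows of $\Xi$. Then $\langle\hat g,v\rangle$ is the average of the $m$ independent variables
$$(\langle\xi_r,g\rangle+\zeta_r)\langle\xi_r,v\rangle,$$
each with mean $\langle g,v\rangle$. The two factors have sub-Gaussian norms $O(G)$ and $O(\|v\|)$.

We use the following standard fact [18, Section 2.7]. If $X$ is the centered product of two variables with sub-Gaussian norms at most $\sigma_1$ and $\sigma_2$, not necessarily independent, then
$$\mathbf Ee^{\lambda X}\le e^{(C\sigma_1\sigma_2\lambda)^2}\qquad\text{whenever }C\sigma_1\sigma_2|\lambda|\le1,$$
where $C$ is absolute. Take $\lambda=1/m$ and multiply over the rows. ∎

### A.2 Proof of Lemma 2

Put $\Phi(x)=F(y+x)-F(y)$ and $u=V\rho$. The vectors $u,x^i,w^i,z^i$ all have norm at most $R$. The parameter choices give
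$$R/N\le\tfrac12\sqrt{\delta/L}.\tag{2}$$

**The good event.** If round $i$ is executed and $\|g^i\|\le8G$, define
$$Z_i=\sum_cp^{i-1}(c)\exp\big(\eta\langle g^i-\hat g^i,v_c-u\rangle\big).$$
Here $\hat g^i$ is the ideal estimate in Lemma 1, whether or not it is decoded. Otherwise put $Z_i=1$.

By (2), we have $G\eta\|v_c-u\|\le40\Lambda b$. Since $p^{i-1}$ and $g^i$ are determined by the past, Lemma 1 gives $\mathbf E[Z_i\mid\text{past}]\le e^{b/N}$. Thus $e^{-ib/N}Z_1\cdots Z_i$ is a nonnegative supermartingale starting at one. By its maximal inequality, with probability at least $1-e^{-b}$,
$$\sum_{l\le i}\ln Z_l\le2b\qquad\text{for all }i\le N.\tag{3}$$

We require (3) both for $\rho$ and for the point mass on the null move. We also require the event in part 1 of Lemma 1 in every executed round. The total failure probability is at most $2e^{-b}+3Ne^{-m/4}\le3e^{-b}$. The rest of the proof is deterministic on this good event.

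**One round.** Suppose that round $i$ is completed. We have $x^i-w^i=(z^i-z^{i-1})/A_i$ and
$$A_i(x^i-w^i)=A_{i-1}(x^{i-1}-w^i)+(u-w^i)+(z^i-u).$$
Smoothness and convexity at $w^i$ therefore give
$$A_i\Phi(x^i)\le A_{i-1}\Phi(x^{i-1})+\Phi(u)+\langle g^i,z^i-u\rangle+\frac L{2N}\|z^i-z^{i-1}\|^2.\tag{4}$$

Define
$$D_i=\frac L{2N}\|u-z^i\|^2+\frac1\eta\mathrm{KL}(\rho\,\|\,p^i).$$
The convex set $\mathcal P$ contains distributions of full support, so the entropy term forces $p^i$ to have full support. By first-order optimality, the objective in (1) at $\rho$ exceeds its minimum by at least $D_i$. Equivalently,
$$\langle\hat g^i,z^i-u\rangle+\frac L{2N}\|z^i-z^{i-1}\|^2+\frac1\eta\mathrm{KL}(p^i\,\|\,p^{i-1})\le D_{i-1}-D_i.\tag{5}$$
The Gibbs variational inequality gives
$$\langle g^i-\hat g^i,z^i-u\rangle-\frac1\eta\mathrm{KL}(p^i\,\|\,p^{i-1})\le\frac1\eta\ln Z_i.\tag{6}$$

Combine (4)–(6), sum over the rounds, and use (3). Since $2b/\eta=N\delta/2$ and $L\|u\|^2/(2N)\le N\delta/8$, we obtain
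$$A_i\Phi(x^i)\le i\,\Phi(u)+N\delta\left(1+\frac{\mathrm{KL}(\rho\,\|\,p^0)-\mathrm{KL}(\rho\,\|\,p^i)}{4b}\right).\tag{7}$$

**Part 1.** Apply (7) to the null move, whose initial divergence is $\ln2$. This gives $\Phi(x^i)\le2\delta$ after every completed round, and also for $i=0$. If $\mathrm{gap}(y)\le32\delta$, then $\mathrm{gap}(y+x^{i-1})\le34\delta$. Moreover, $\|w^i-x^{i-1}\|\le2R/N$. Using $\|\nabla F\|^2\le2L\,\mathrm{gap}$ and (2), we get
$$\|g^i\|\le\sqrt{68L\delta}+\sqrt{L\delta}\le G .$$
By induction, no round overflows.

**Part 2.** Without overflow, $\|\nabla F(y)\|=\|g^1\|\le8G$. Hence
$$|\Phi(x^N)|\le8GR+LR^2/2\le600\kappa\delta .$$
The sum $t$ of the integers in the final test satisfies
$$-2n\Phi(x^N)/\delta-n<t\le-2n\Phi(x^N)/\delta .$$
Thus $|t|\le1201n\kappa$, and the master recovers $t$ exactly. Acceptance implies $\Phi(x^N)\le-\delta/2$, and rejection implies $\Phi(x^N)>-\delta$.

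**Part 3.** Substitute $\Phi(x^N)>-\delta$, $\Phi(u)\le-4\delta$ and $A_N=2N$ into (7). The fraction on the right must then exceed one. ∎

## B Proof of Theorem 1

Let $c^\star$ be the promised codeword. In each phase, apply Lemma 2 conditionally on the past, with $\rho$ the point mass at $c^\star$. Its conclusions hold in all $H$ phases with probability at least $1-3He^{-b}$. On this event, $\mathrm{gap}(y)$ never increases. Suppose, for a contradiction, that it still exceeds $2\epsilon$ after phase $H$.

**The good codeword offers descent.** Write $\gamma=\mathrm{gap}(y)$ at the start of a phase. Since $\mathrm{gap}(c^\star)\le\gamma/2$, strong convexity gives
$$\|c^\star-y\|\le(1+\sqrt2)\sqrt{\gamma/\mu}\le2.5\sqrt{\gamma/\mu}.$$
The associated move is $u=\theta(c^\star-y)$, where $\theta=\min\{1,R/\|c^\star-y\|\}$. By convexity,
$$F(y)-F(y+u)\ge\frac{\theta\gamma}2\ge\min\left\{\frac\gamma2,\frac{\sqrt{50\delta\gamma}}5\right\}\ge4\delta\qquad\text{if }\gamma\ge8\delta.\tag{8}$$

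**Counting phases.** The accounting resembles that used for randomized line searches [19]. Let $H_1$ count the accepted phases with $\gamma\le32\delta$. Let $H_2$ count the rejected phases with $\gamma\ge8\delta$.

Each phase of the first kind multiplies the gap by at most $63/64$. Therefore
$$H_1\le64\ln(\Delta/\epsilon)\le45S .$$

Every phase of neither kind doubles $\delta$ while $\gamma>32\delta$, or halves it while $\gamma<8\delta$. Consider the potential
$$\Psi=\left|\log\frac\gamma{16\delta}\right| .$$
In these phases, the update of $\delta$ lowers $\Psi$ by one. In the other $H_1+H_2$ phases, it raises $\Psi$ by at most one. The updates of $\gamma$ raise $\Psi$ by at most $S$ in total, and initially $\Psi\le S$. Since $\Psi\ge0$,
$$H\le2S+2H_1+2H_2\le92S+2H_2.\tag{9}$$

**Counting information.** No phase reduces $\pi(c^\star)$ by more than a factor two. In a phase counted by $H_2$, inequality (8) and Lemma 2 give
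$$p^N(c^\star)>e^{4b}\pi(c^\star)/2 .$$
The weight of $c^\star$ is then multiplied by at least $e^{4b}/4\ge e^{2b}$. A weight cannot exceed one, so $2^{-B-H}e^{2bH_2}\le1$. Because $b\ge2$,
$$2H_2\le B/b+H/2 .$$
Together with (9), this gives $H\le184S+2B/b$, which contradicts the choice of $H$.

**Communication.** A phase has at most $N+1$ rounds and uses $O(Nm\log2n)=O(\kappa b\log2n)$ bits per link, including the final test. For the stated value of $b$, we have $H\le202S$ and $3He^{-b}\le\beta$. The bounds follow. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

Fix the randomness of a protocol that uses at most $\ell$ bits per link. The master then has at most $2^{n\ell}$ possible outputs. As the randomness varies, these outputs form a random set as in the definition of $B_\epsilon$. Hence $B_\epsilon\le n\ell$.

Conversely, use the shared randomness to draw two independent sets of size at most $2^{B_\epsilon}$. Their union contains an $\epsilon$-solution with probability at least $15/16$. Apply Theorem 1 to this union, with uniform weights and $\beta=1/8$. ∎

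### C.2 Proof of Corollary 2

Add $\epsilon\|x\|^2/(3D^2)$ to $f_1$, and call the new sum $\tilde F$. It has the stated condition number. By smoothness at the good codeword $c^\star$, its initial gap is at most $2\epsilon+LD^2$. Moreover,
$$\tilde F(c^\star)\le\min F+4\epsilon/3\le\min\tilde F+4\epsilon/3 .$$
Theorem 1 therefore returns a point $y$ with
$$F(y)\le\tilde F(y)\le\tilde F(c^\star)+8\epsilon/3\le\min F+4\epsilon .\qquad∎$$

## D Proof of Theorem 2

### D.1 The instances

Let $W_0$ be a Hadamard matrix of order $q/2$, and put
$$W=\begin{pmatrix}W_0&-W_0\\-W_0&W_0\end{pmatrix}.$$
Every row and column of $W$ is balanced, and its operator norm is $\sqrt{2q}$.

Index the coordinates by $(t,l,a)\in[s]\times[k]\times[q]$. We call $t$ a *group* and $(t,l)$ a *cell*, so there are $M=sk$ cells. For each cell, node 1 holds $X_{tl}\in[q]$ and node 2 holds $Y_{tl}\in[q]$. Define
$$f_1(x)=\frac12\sum_{t,l}\sum_{a\ne X_{tl}}x_{t,l,a}^2+\frac1{2k}\sum_t\Big(\sum_lx_{t,l,X_{tl}}-1\Big)^2,$$
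$$f_2(x)=\frac12\sum_{t,l}\ \sum_{a:\,W(a,Y_{tl})=-1}x_{t,l,a}^2 .$$
Both functions are convex and $1$-smooth, so we take $L=2$.

Put $z_{tl}=W(X_{tl},Y_{tl})$. The family consists of the inputs for which each group $t$ has exactly one cell $(t,h_t)$ with sign $+1$. The indicator vector $x^\star$ of the coordinates $(t,h_t,X_{th_t})$ satisfies $F(x^\star)=0$. It is $s$-sparse and has $(kq)^s$ possible values.

To check strong convexity, consider the quadratic form of the Hessian at a vector $u$. Each coordinate with $a\ne X_{tl}$ contributes at least its square. The remaining coordinates $u_1,\dots,u_k$ of group $t$ contribute
$$J=\frac1k\Big(\sum_lu_l\Big)^2+\sum_{l\ne h_t}u_l^2 .$$
Since $u_{h_t}=\sum_lu_l-\sum_{l\ne h_t}u_l$, Cauchy–Schwarz gives $u_{h_t}^2\le(2k-1)J$. Hence $\sum_lu_l^2\le2kJ$. We may therefore take
$$\mu=\frac1{2k},\qquad\kappa=4k,\qquad\Delta=F(0)=\mu s .$$

A $\Delta/40$-solution $x$ satisfies $\|x-x^\star\|^2\le s/20$. In at least $90\%$ of the groups, its squared error is below $1/2$. In each such group, the largest entry of $x$ identifies $h_t$.

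Now take a successful protocol with at most $\ell$ bits on the link of node 1. Regard the master and all other nodes as a single second party. Extend the protocol to all pairs $(X,Y)$, cutting it off after $\ell$ bits. Let the second party append its estimate $\hat h\in[k]^s$, chosen arbitrarily if there is no output. The resulting transcript $\Pi$ has at most $2^{\ell+M}$ values for each choice of the randomness.

For any sign pattern $z\in\{\pm1\}^M$, draw the cells independently, each uniformly subject to $W(X_{tl},Y_{tl})=z_{tl}$. Let $z(h)$ be the pattern whose positive cells are $(t,h_t)$. Choose $h$ and $t$ uniformly and use the pattern $z(h)$. By averaging, we can fix the protocol's randomness so that
$$\Pr(\hat h_t=h_t)\ge\tfrac23\cdot\tfrac9{10}=0.6.\tag{10}$$

### D.2 Short transcripts are insensitive to most cells

Number the cells $1,\dots,M$. Let $P_z$ be the law of $\Pi$ under the pattern $z$, and let $z^{(i)}$ be $z$ with sign $i$ reversed.

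**Lemma 3.** *For every $z\in\{\pm1\}^M$, the total variation distances satisfy*
$$\frac1M\sum_{i=1}^M\mathrm{TV}(P_z,P_{z^{(i)}})\le\sigma,\qquad\text{where}\quad\sigma=\frac{8\ell/M+16}{\log q}+6q^{-1/4}.$$

*Proof.* Put $\tau_i=(\Pi,X_{<i},Y_{>i})$. Under the pattern $z$, define the mutual informations, in bits,
$$I_i=I(\tau_i;X_i\mid Y_i),\qquad I_i'=I(\tau_i;Y_i\mid X_i).$$
Independence of the cells gives
$$I_i\le I(\Pi;X_i\mid X_{<i},Y),\qquad I_i'\le I(\Pi;Y_i\mid Y_{>i},X).$$
By the chain rule, each family of right-hand sides sums to at most the entropy of $\Pi$. Hence
$$\sum_i(I_i+I_i')\le2(\ell+M).\tag{11}$$

Fix $i$. Given $X_{<i}$ and $Y_{>i}$, the remaining inputs $X_{>i}$ and $Y_{<i}$ are independent. The inputs that produce a given transcript form a rectangle. Therefore, when cell $i$ is assigned any pair $(a,a')\in[q]^2$, the law of $\tau_i$ factors as
$$\Pr(\tau\mid a,a')=p_\tau\,\varphi_\tau(a)\,\psi_\tau(a').$$
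Normalize the nonnegative functions $\varphi_\tau$ and $\psi_\tau$ to have average one on $[q]$. Then $\sum_\tau p_\tau=1$. This kernel does not depend on $z_i$, and the pair $(a,a')$ has probability $(1+z_iW(a,a'))/q^2$.

Because the columns of $W$ are balanced, $\Pr(\tau\mid Y_i=a')\le2p_\tau\psi_\tau(a')$. Consequently,
$$\log\frac{\Pr(\tau_i\mid X_i,Y_i)}{\Pr(\tau_i\mid Y_i)}\ge\log\frac{\varphi_{\tau_i}(X_i)}2 .$$
The left side has mean $I_i$. Its negative part has mean at most one, since $x\log(1/x)\le1$ on $[0,1]$. Apply Markov's inequality to its positive part, and argue symmetrically for $\psi$. This gives
$$\Pr\big(\max\{\varphi_{\tau_i}(X_i),\psi_{\tau_i}(Y_i)\}>2q^{1/4}\big)\le\frac{4(I_i+I_i'+2)}{\log q}.\tag{12}$$

Define $\tilde\varphi_\tau$ and $\tilde\psi_\tau$ by replacing all values above $2q^{1/4}$ with zero. As vectors in $\mathbb R^q$, both have squared norm at most $2q^{5/4}$. With this truncated kernel, the masses of $\tau$ under the two values of $z_i$ differ by
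$$\frac{2p_\tau}{q^2}\,\big|\tilde\varphi_\tau^\top W\tilde\psi_\tau\big|\le\frac{2p_\tau}{q^2}\cdot2q^{5/4}\sqrt{2q}\le6q^{-1/4}p_\tau .$$

Under $z$, truncation removes at most the mass in (12). Under $z^{(i)}$, it can only decrease mass. Thus every set $\mathcal T$ of transcripts satisfies
$$P_z(\mathcal T)-P_{z^{(i)}}(\mathcal T)\le\frac{4(I_i+I_i'+2)}{\log q}+6q^{-1/4}.$$
Maximize over $\mathcal T$, average over $i$, and use (11). ∎

### D.3 Completing the proof

Choose $h$ and $t$ uniformly, and obtain $h'$ from $h$ by resampling its entry $t$ uniformly. If $h'\ne h$, then $z(h)$ and $z(h')$ are each one sign away from a common pattern, which has two positive cells in group $t$.

The cell $(t,h_t')$ is uniform and independent of $h$. Likewise, $(t,h_t)$ is uniform and independent of $h'$. Lemma 3 and the triangle inequality give
$$\mathbf E\,\mathrm{TV}(P_{z(h)},P_{z(h')})\le2\sigma .$$

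Under the pattern $z(h')$, the transcript is independent of $h_t$, so $\hat h_t=h_t$ with probability $1/k\le1/2$. Comparing with (10) gives $\sigma\ge0.05$. Choose $q_0$ so that $16/\log q+6q^{-1/4}\le0.01$ for all $q\ge q_0$. Then
$$\ell\ge M\log(q)/200 .$$
If $q\ge k$, then $B\le2s\log q$, and therefore $\ell\ge\kappa B/1600$. ∎

## E Proof of Theorem 3

The modified compressor still satisfies parts 1 and 2 of Lemma 1. If $\nu\in\mathcal Z$, the residues identify it, and testing fewer points cannot create a false match. It uses $O(m\log(nm))$ bits per link.

Let $c^\star$ be the sparse $\epsilon$-solution, and let $u=\theta(c^\star-y)$ be the move in (8). Since $Q_s(y)$ is a nearest $s$-sparse vector to $y$,
$$\|Q_s(y)-y\|\le\|c^\star-y\|,\qquad\|c^\star-Q_s(y)\|\le2\|c^\star-y\| .$$
Write
$$u=\theta\,(Q_s(y)-y)+\theta\,(c^\star-Q_s(y)).$$
The first term is a nonnegative multiple of $\omega$ with norm at most $R$. The second is $2s$-sparse, so its $\ell_1$ norm is at most $2\sqrt{2s}\,R$. Because $1+2\sqrt{2s}\le\Lambda$ and $\|u\|\le R$, we have $u=V\rho$ for some $\rho\in\mathcal P$.

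Every move has initial weight at least $1/(4d+2)$. Thus $\mathrm{KL}(\rho\,\|\,p^0)\le\ln(4d+2)\le4b$, and the conclusion of part 3 of Lemma 2 is impossible. On the good event, no phase can therefore reject while $\mathrm{gap}(y)>2\epsilon$ and $\mathrm{gap}(y)\ge8\delta$.

The derivation of (9) now applies with $H_2=0$, so $93S$ phases suffice. The failure probability is at most $279Se^{-b}\le\beta$. Each phase has $O(\sqrt\kappa)$ rounds and $m=O(s\sqrt\kappa\,b)$, which gives the stated bounds. ∎
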